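# Dispatch of Energy-Constrained Resources with Hidden States: the Worst-Case Cost for Large Fleets Is Landau's Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large fleet of discharge-only devices that must meet energy requests over $T$ intervals. The states of charge are independent with known distributions, and each is revealed only when its device empties. We show that the fleet can guarantee every request under a given capacity curve, without forecasts, if and only if it can meet one rising request. We then find the exact worst-case factor by which it must be oversized to match an aggregator that sees every state. This factor is Landau's constant $L_T=\sum_{k<T}\binom{2k}{k}^2 16^{-k}\sim\frac1\pi\ln T$, and foresight of the requests does not reduce it. If each state is known to within a factor $\Delta$, the worst case over all horizons is $\frac1\pi\ln\Delta+O(1)$. Finally, for identically distributed durations that are whole numbers of intervals, a random priority list meets half of any request that can be met with hidden states, using neither forecasts nor the distribution.

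## I. Introduction

### A. Background

An aggregator that covers a supply shortfall with energy-constrained devices faces two uncertainties: what it will be asked to deliver, and how much energy each device holds. Evans, Tindemans and Angeli [1] showed that the first of these costs nothing on its own. Discharging in descending order of time-to-go meets every request that could be met with perfect foresight. The set of such requests was subsequently described by a single capacity curve [2], [3], and the same policy was shown to minimise unserved energy [4], [5].

These results require the state of every device. For uncertain states, [2] suggests working with lower bounds on the charge, while [6] samples random availabilities and tests feasibility separately for each sample. The first approach discards all energy above the bound, and the second presumes that the sampled state is known at dispatch. The cost of not knowing future *requests* has been studied in other storage models [7], [8]. We are not aware of a corresponding result for states that remain hidden during dispatch.

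We make three contributions, each for large fleets with independent states.

1. For arbitrary known state distributions, we characterise the capacity curves that can be guaranteed, and give a forecast-free policy that guarantees any such curve (Theorem III.3).
2. We show that the worst-case cost of hiding the states is exactly Landau's constant, which is about $2.07$ for 24 intervals (Theorem III.7 and Corollary III.8).
3. For identically distributed, integer times-to-go, we give a policy that needs no statistical information and is within a factor of two of every policy with hidden states. It is asymptotically maximal when the hazard rate is non-increasing (Theorem III.9).

Several tools are borrowed. The constant and its extremal sequence come from Landau's bound on partial sums of bounded power series [9], and its asymptotics are due to Watson [10]. The logarithmic gap between order-preserving and rearranged sums with weights $k^{-1/2}$ underlies a sequence space of Garling [11]. Relaxing a coupling constraint to hold in the mean follows Whittle [12], and randomised local control of loads is well established [13]. Our third result is related to list scheduling [14] and to hazard-rate rules for parallel machines [15], where the objective is instead to complete jobs early.

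Section II sets out the model. Section III gives the policies and results, with proofs deferred to the Appendix. Section IV interprets them, Section V evaluates some examples, and Section VI concludes.

## II. Problem Formulation

### A. Assumptions

1. Devices have known power ratings and can only discharge.
2. Their initial states are independent, with known and possibly different distributions. Any initial state estimates are incorporated into these distributions.
3. A request is issued at the start of each of $T$ unit intervals. It is met if at least that much energy is delivered during the interval.
4. The aggregator may revise its commands on a fixed finite time grid, which contains the integers and may be arbitrarily fine. At each such time it sees how much each device has delivered and whether it is empty.

### B. Motivation

The energy available from a device is often unknown even to the device itself. Examples include an aged standby battery, a generator with unmetered fuel, and a deferred load whose owner may override the deferral. The aggregator can then learn which devices last longest only by running them, which empties the others. We ask how much flexibility this search must consume.

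### C. Mathematical formulation

Device $D_i$, $i=1,\dots,n$, has rating $\bar p_i$ and initial *time-to-go* $x_i\ge0$, which is its extractable energy divided by $\bar p_i$. We define

$$S_i(a)\doteq\Pr(x_i>a),\qquad g_i(a)\doteq\mathbb E\min\{x_i,a\}=\int_0^aS_i(\tau)\,d\tau,\qquad \sigma^2\doteq\sum_i\bar p_i^2 .$$

A command asks a device for a fraction $v_i(\tau)\in[0,1]$ of its rating. Under the cumulative command $a_i(\tau)\doteq\int_0^\tau v_i$, the device has delivered energy $\bar p_i\min\{x_i,a_i(\tau)\}$ by time $\tau$.

A *schedule* is a vector $(a_0,\dots,a_T)$ of cumulative commands at integer times, with $a_0=0$ and increments in $[0,1]$. A *request* is a vector $r\in[0,\infty)^T$. We write $r(A)\doteq\sum_{t\in A}r_t$ and $y^+\doteq\max\{y,0\}$.

**Definition II.1.** A policy is **blind** if it obtains information about the states only as in Assumptions 2 and 4. It may be randomised, and it may know the whole request in advance. It is **causal** if its commands in interval $t$ do not depend on $r_{t+1},\dots,r_T$.

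**Definition II.2.** A policy meets $r$ **in the mean** if its expected output in each interval $t$ is at least $r_t$. The set of requests that some blind policy meets in the mean is denoted by $\mathcal B$.

Lemmas III.1 and III.4 connect this notion to actual delivery. For fixed $T$ the discrepancy is of order $\sigma$, which grows as $\sqrt n$ for comparable ratings, whereas the output grows as $n$.

**Definition II.3.** A **contract** is a vector $c$ with $c_1\ge\dots\ge c_T\ge0$. With $C_k\doteq c_1+\dots+c_k$, it covers the requests

$$\mathcal F(c)\doteq\{r\ge0:\ r(A)\le C_{|A|}\ \text{ for all }A\subseteq\{1,\dots,T\}\}.$$

Its **ramp** is the request $c^\uparrow\doteq(c_T,\dots,c_1)\in\mathcal F(c)$.

A contract is the discrete-time form of a capacity curve. For requests that are constant on each interval, the known-state theory reads as follows.

**Fact II.4** ([1]–[3])**.** If the state $x$ is known, the set of feasible requests is $\mathcal F(c^x)$, where

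$$c^x_k\doteq\sum_i\bar p_i\big(\min\{x_i,k\}-\min\{x_i,k-1\}\big).$$

One causal policy meets all of them.

We write $\bar c\doteq\mathbb E\,c^x$ and assume that $\bar c_1>0$.

**Definition II.5.** The **cost of hidden states** is

$$\rho\doteq\inf\{\alpha\ge1:\ \mathcal F(\bar c)\subseteq\alpha\mathcal B\}.$$

It is the factor by which ratings and energies must be scaled to make up for not seeing the states.

## III. Optimal Dispatch Policy

We first describe the **ramp policy** for a contract $c$. Its commands are randomised independently for each device and do not depend on the states.

At the start of an interval, the cumulative command of $D_i$ takes finitely many values $b$, with known probabilities $\pi_{ib}$. The *residual fleet* has one virtual device for each pair $(i,b)$, with rating $\bar p_i\pi_{ib}$ and time-to-go distributed as $(x_i-b)^+$. Let $c$ denote the contract for the remaining intervals. On receiving $r_t\le c_1$, the policy proceeds as follows.

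1. Form the contract $c'$, one interval shorter, whose partial sums are
$$C'_k=\min\{C_k,\ C_{k+1}-r_t\}.\tag{1}$$
2. Choose for each virtual device a finite mixture of schedules, such that the residual fleet meets $(r_t,c'^{\uparrow})$ in the mean.
3. Let each real device draw a schedule from the mixture for its current pair $(i,b)$ and apply the first command. Replace $c$ by $c'$.

Thus the policy always plans for the rest of the contract to be called in increasing order. To determine when step 2 is possible, we attach a price $\mu_t\ge0$ to each interval and define

$$V_i(\mu)\doteq\max_{\text{schedules }a}\ \sum_t\mu_t\big[g_i(a_t)-g_i(a_{t-1})\big],\qquad V(\mu)\doteq\sum_i\bar p_iV_i(\mu).$$

**Lemma III.1.**

*(i) A request $r$ lies in $\mathcal B$ if and only if $\mu\cdot r\le V(\mu)$ for all $\mu\ge0$. In that case it is met in the mean by a finite mixture of schedules for each device.*

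*(ii) If $\mu\ge0$, $\sum_t\mu_t=1$ and $d\doteq\mu\cdot r-V(\mu)>0$, then every blind policy meets $r$ with probability at most $3\sigma^2/d^2$.*

For $\lambda_1\ge\dots\ge\lambda_T\ge0$, put $\lambda(\tau)\doteq\lambda_{\lceil\tau\rceil}$ on $(0,T]$ and $\lambda(\tau)\doteq0$ thereafter. Define

$$M_i(\lambda)\doteq\max_{0\le a\le T}\int_0^a\lambda(\tau)\,S_i(a-\tau)\,d\tau.\tag{2}$$

The next result shows that a device with a hidden state earns least when prices arrive in increasing order.

**Lemma III.2.** *Let $\lambda$ be the non-increasing rearrangement of $\mu\ge0$. Then $V_i(\mu)\ge M_i(\lambda)$, with equality if $\mu$ is non-decreasing.*

These Lemmas yield a complete description of the contracts that can be honoured.

**Theorem III.3.** *For any fleet and any contract $c$, the following are equivalent.*

*(a) The ramp policy is well defined for every $r\in\mathcal F(c)$, and meets it causally in the mean.*

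*(b) $\mathcal F(c)\subseteq\mathcal B$.*

*(c) $c^\uparrow\in\mathcal B$.*

*(d) $\lambda\cdot c\le\sum_i\bar p_iM_i(\lambda)$ for all $\lambda_1\ge\dots\ge\lambda_T\ge0$.*

In a large fleet, a small margin turns delivery in the mean into actual delivery.

**Lemma III.4.** *Suppose that these conditions hold with $c_1>0$, and let $0<\varepsilon<1$. There is a causal blind policy that meets all requests in $(1-\varepsilon)\mathcal F(c)$ simultaneously, with probability at least*

$$1-T\,(2T/\varepsilon)^T\exp\!\Big(-\frac{\varepsilon^2c_1^2}{2T^2\sigma^2}\Big).$$

**Remark III.5.** If the $x_i$ are integers, each $g_i$ is linear between integers. Replacing $a_t$ by $\lfloor a_t+\xi\rfloor$, with $\xi$ uniform on $[0,1)$, then preserves mean outputs, so on/off commands suffice. Outputs are constant within intervals, and requests are therefore met at every instant. Step 2 becomes a linear programme with $O(T^2)$ variables per distinct distribution, namely the rating to be run in each interval after each number of earlier activations.

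We now turn to the cost $\rho$. Define

$$\gamma_k\doteq\binom{2k}{k}4^{-k},\qquad L_K\doteq\sum_{k=0}^{K-1}\gamma_k^2 .$$

The $\gamma_k$ decrease from $\gamma_0=1$. They are the Taylor coefficients of $(1-z)^{-1/2}$, and hence

$$\sum_{k=0}^m\gamma_k\gamma_{m-k}=1\qquad\text{for all }m\ge0.\tag{3}$$

The $L_K$ are Landau's constants. They satisfy $L_K=\frac1\pi\ln K+1.066\ldots+O(1/K)$ [10].

**Lemma III.6.** *For any $s_0\ge\dots\ge s_{K-1}\ge0$ there are $w_0,\dots,w_{K-1}\ge0$ with $\sum_jw_j\le L_K$ and*

$$\sum_{j=0}^mw_js_{m-j}=s_{K-1-m},\qquad m=0,\dots,K-1.\tag{4}$$

In words, any decaying output profile can be reversed in time by superposing delayed copies of itself, of total weight at most $L_K$.

Call a fleet *extremal of order $K$* if every $x_i$ takes values in $\{1,\dots,K\}$, with $\Pr(x_i>k)=\gamma_k$ for $0\le k<K$. Our main result is the following.

**Theorem III.7.**

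*(i) Every fleet has $\rho\le L_T$.*

*(ii) An extremal fleet of order $K\le T$ has $\rho\ge L_K$. Hence the largest possible value of $\rho$ is exactly $L_T$.*

*(iii) If each $x_i$ lies in an interval $[\ell_i,\Delta\ell_i]$ with $\ell_i>0$, then $\rho\le L_{\lfloor\Delta\rfloor}+1$ for every $T$. For $T\ge\lfloor\Delta\rfloor$, some such fleets have $\rho\ge L_{\lfloor\Delta\rfloor}$.*

For large fleets this gives a sharp threshold relative to the realised feasible set.

**Corollary III.8.** *Fix $T$, and consider a sequence of fleets with $\sigma/\bar c_1\to0$.*

*(i) Suppose that all of them have $\rho\le\rho_0$, as is always true for $\rho_0=L_T$, and let $\alpha>\rho_0$. Then a causal blind policy meets $r/\alpha$ for all $r\in\mathcal F(c^x)$, with probability tending to one.*

*(ii) Suppose that they are extremal of order $T$, and let $0<\alpha<L_T$. Then each has a deterministic request $r$ such that $\Pr\big(r\in\mathcal F(c^x)\big)\to1$, while the probability of meeting $r/\alpha$ tends to zero uniformly over blind policies, even those that know $r$ in advance.*

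Lastly, we remove the need to know the distribution. The **random list policy** draws independent labels $y_i$, uniform on $[0,1]$, once at the outset. In each interval it switches on non-empty devices at full power, in increasing order of label, until their ratings sum to at least $r_t$ or none remain.

**Theorem III.9.** *Let the $x_i$ be identically distributed and integer-valued, with arbitrary ratings. Fix $b\in\mathcal B$ and $d>0$. With probability at least $1-T\exp(-2d^2/\sigma^2)$, the random list policy meets every request satisfying*

$$r_t\le(b_t/2-d)^+,\qquad t=1,\dots,T.$$

*If $s_k\doteq\Pr(x_i>k)$ satisfies $s_k^2\le s_{k-1}s_{k+1}$ for all $k\ge1$ (a non-increasing hazard rate), then $b_t/2$ may be replaced by $b_t$. In general, no constant smaller than $2$ is valid for this policy for all $T$.*

## IV. Interpretation of the Results

With known states, the order of the requests has no effect on feasibility [2]. With hidden states it does. The falling request $\bar c$ is met in the mean by switching everything on. Its reversal is met by an informed aggregator by starting the long-lasting devices first. A blind aggregator has to search for those devices, and in doing so it empties short-lasting ones that are needed for the final peak. Theorem III.3 shows that this one request decides whether the entire contract can be honoured.

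The restriction to contracts is necessary, because no causal policy covers all of $\mathcal B$ in general. Take $T=4$, total rating $1$, and $x_i\in\{2,4\}$ with equal probability. Consider

$$r=(\tfrac12,\tfrac12,1,0),\qquad r'=(\tfrac12,\tfrac12,\tfrac34,\tfrac34).$$

The first is met by running all devices at the fractions $r_t$. The second is met in the mean by running a random half throughout, and the other half in the last two intervals.

No device can empty before time $2$, so the commands up to then are independent of $x$. Meeting $r_3$ in the mean forces $a_i(2)\le1$ almost surely, and meeting $r_1$ and $r_2$ then forces $a_i(2)=1$. The remaining times-to-go are $1$ or $3$ with equal probability. For the last two intervals Lemma III.2 gives $V(\frac12,1)=1$, whereas $\frac12r'_3+r'_4=\frac98$. A causal policy that meets $r$ in the mean therefore fails on $r'$.

The guarantee $L_T$ also applies to a deterministic fleet for which only the aggregate distribution of times-to-go is known. Design the ramp policy for one device of rating $\sum_j\bar p_j$ whose time-to-go equals $x_i$ with probability $\bar p_i/\sum_j\bar p_j$. If every real device follows an independent copy of that rule, the mean outputs are unchanged and the proof of Lemma III.4 still applies. The contract $c^x/L_T$ can thus be honoured, up to the margin in that Lemma, by a common broadcast with no return channel.

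## V. Numerical Demonstrations

### A. Alternative policy choices

We compare against two existing ways of dispatching without exact states. The total rating is $1$ throughout.

*1) Lower bounds.* Each device is treated as holding only its guaranteed energy. Let $x_i=T$ with probability close to one, and $x_i=1$ otherwise. A constant request close to $1$ is then feasible, but the lower bounds certify only $1/T$. The required oversizing approaches $T$.

*2) Proportion of Power.* This policy from [1] runs all non-empty devices at a common fraction of their ratings. Let a share $s=T^{-1/2}$ of the rating have time-to-go $T$, and the rest have time-to-go $1$. The request $r=(s,\dots,s,1)$ is feasible. Given $r/\alpha$ with $1\le\alpha\le(T-1)/\sqrt T$, the policy empties the short-lasting devices by time $T-1$. It is left with rating $s<1/\alpha$, and fails.

### B. Results

The table evaluates the worst-case oversizing factors for large fleets.

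| Intervals $T$ | Ramp policy, $L_T$ | Proportion of Power, at least | Lower bounds, at least |
|---|---|---|---|
| 4 | 1.49 | 1.5 | 4 |
| 12 | 1.85 | 3.1 | 12 |
| 24 | 2.07 | 4.6 | 24 |
| 96 | 2.52 | 9.6 | 96 |
| 288 | 2.87 | 16.9 | 288 |

The extremal case $T=3$ can be checked by hand. Here $\bar c=(1,\frac12,\frac38)$ and $L_3=\frac{89}{64}$. Start shares $\frac{24}{89}$, $\frac{20}{89}$ and $\frac{45}{89}$ of the fleet in the three successive intervals, and leave them on. The mean output is $(\frac{24}{89},\frac{32}{89},\frac{64}{89})=\bar c^\uparrow/L_3$. At prices $(\frac38,\frac12,1)$, each starting time earns exactly $1$ per unit of rating and no schedule earns more. No larger multiple of the ramp is therefore possible.

## VI. Conclusions and Future Work

For large discharge-only fleets with independent hidden states, one rising request determines whether a capacity curve can be guaranteed, and forecasts do not enlarge the set of such curves. Knowledge of the states is worth a factor of at most $L_T$, and this value is attained.

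Three questions remain. The finite-fleet bound of Lemma III.4 has not been optimised in $T$. For an unknown common distribution on the integers, our results place the optimal worst-case factor between $L_T$ and $2L_T$ without identifying it. Finally, correlated states would allow one device to reveal information about others, which our lower bounds do not model.

## Appendix

We use Hoeffding's inequality [16] in the following form. A sum of independent variables, the $i$th lying in $[0,\bar p_i]$, deviates from its mean by more than $d$ in a given direction with probability at most $\exp(-2d^2/\sigma^2)$.

### A. Proof of Lemma III.1

Fix $\mu\ge0$ with $\sum_t\mu_t=1$. Fix a blind policy and condition on its random choices. Let $0=\tau_0<\dots<\tau_J=T$ be its revision times, and let $\mathbb E_m$ denote expectation given the observations up to $\tau_m$. Given these observations, the $x_i$ remain independent. Each is either known, or has its original distribution conditioned on $x_i>a_i(\tau_m)$. This follows by induction on $m$, since the commands between revisions are determined by earlier observations.

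Let $H_i(\tau,a)$ be the largest expected price-weighted output of $D_i$ after time $\tau$, per unit of rating, over deterministic commands, given $a_i(\tau)=a$ and $x_i>a$. Let $U_{i,m}$ be its price-weighted output up to $\tau_m$ per unit of rating, plus $H_i(\tau_m,a_i(\tau_m))$ if it is not yet empty. Put $U_{i,-1}\doteq V_i(\mu)=\mathbb E\,U_{i,0}$ and $\mathbb E_{-1}\doteq\mathbb E$. Then $0\le U_{i,m}\le1$.

The command on $[\tau_m,\tau_{m+1})$, followed by any deterministic continuation, is a candidate in the definition of $H_i(\tau_m,\cdot)$. Hence

$$\eta_{i,m}\doteq U_{i,m}-\mathbb E_mU_{i,m+1}\ge0 .$$

The total price-weighted output $Z=\sum_i\bar p_iU_{i,J}$ therefore satisfies

$$Z-V(\mu)\le Y\doteq\sum_i\bar p_i\sum_{m=-1}^{J-1}\big(U_{i,m+1}-\mathbb E_mU_{i,m+1}\big).\tag{A.1}$$

Since $\mathbb EY=0$, every $r\in\mathcal B$ has $\mu\cdot r\le V(\mu)$.

Conversely, let $Q_i$ be the convex hull of the vectors $\big(g_i(a_t)-g_i(a_{t-1})\big)_{t=1}^T$ over all schedules. It is compact. The set $\sum_i\bar p_iQ_i-[0,\infty)^T$ is thus closed and convex, and its support function is $V(\mu)$ for $\mu\ge0$ and infinite otherwise. A request satisfying all the price inequalities lies in this set. Each point of $Q_i$ is a finite mixture of schedule outputs, which proves (i).

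For (ii), the terms of $Y$ with different $m$ are orthogonal martingale differences. Terms with equal $m$ and different $i$ are also orthogonal, because $U_{i,m+1}$ is conditionally a function of $x_i$ alone. The conditional variance of $U_{i,m+1}$ is

$$\mathbb E_mU_{i,m+1}^2-(U_{i,m}-\eta_{i,m})^2\le\mathbb E_mU_{i,m+1}^2-U_{i,m}^2+2\eta_{i,m}.$$

Take expectations and sum over $m$. The squares telescope to at most $1$, and $\sum_m\mathbb E\eta_{i,m}\le1$. Hence $\mathbb EY^2\le3\sigma^2$. By (A.1), meeting $r$ requires $Y\ge d$, and Chebyshev's inequality gives the claim. ∎

### B. Proof of Lemma III.2

Let $\delta_k\doteq\lambda_k-\lambda_{k+1}\ge0$, with $\lambda_{T+1}=0$. Choose nested sets $A_0\subset\dots\subset A_T$ such that $A_k$ consists of $k$ intervals of highest price. For any vector $q$,

$$\mu\cdot q=\sum_{k=1}^T\delta_k\,q(A_k).\tag{A.2}$$

Since $\lambda(\tau)=\sum_{k\ge\tau}\delta_k$, definition (2) becomes

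$$M_i(\lambda)=\max_{0\le a\le T}\ \sum_{k=1}^T\delta_k\big[g_i(a)-g_i((a-k)^+)\big].\tag{A.3}$$

Given $a$, run the device fully in the intervals of $A_{\lfloor a\rfloor}$, and at fraction $a-\lfloor a\rfloor$ in the next most expensive interval, if there is one. Let $q$ be its mean output per unit of rating, whose entries sum to $g_i(a)$. The commands outside $A_k$ total $(a-k)^+$, so the output there is at most $\min\{x_i,(a-k)^+\}$. Hence

$$q(A_k)\ge g_i(a)-g_i((a-k)^+),$$

and (A.2)–(A.3) give $V_i(\mu)\ge M_i(\lambda)$.

If $\mu$ is non-decreasing, take $A_k$ to be the last $k$ intervals. Every schedule then has

$$q(A_k)=g_i(a_T)-g_i(a_{T-k})\le g_i(a_T)-g_i((a_T-k)^+),$$

which gives the reverse inequality. ∎

### C. Proof of Theorem III.3

The implications (a)⇒(b)⇒(c) are immediate.

For (c)⇒(d), let $\mu$ be $\lambda$ in reverse order. Lemmas III.1 and III.2 give $\lambda\cdot c=\mu\cdot c^\uparrow\le V(\mu)=\sum_i\bar p_iM_i(\lambda)$.

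For (d)⇒(b), take $r\in\mathcal F(c)$ and any $\mu\ge0$, with rearrangement $\lambda$. By (A.2) and Lemma III.2,

$$\mu\cdot r\le\sum_k\delta_kC_k=\lambda\cdot c\le\sum_i\bar p_iM_i(\lambda)\le V(\mu).$$

Thus $r\in\mathcal B$. Conditions (b)–(d) are therefore equivalent for every finite fleet and every horizon.

It remains to prove (c)⇒(a). We first check that (1) defines a contract. Let $m$ be the last index with $c_m\ge r_t$. If $c_m$ is the final entry of $c$, then $c'$ is obtained by deleting it. Otherwise $c'$ is obtained by replacing the pair $c_m,c_{m+1}$ with $c_m+c_{m+1}-r_t\in[c_{m+1},c_m]$. In both cases $c'$ is non-negative and non-increasing. Separating the sets $A$ that contain the current interval from those that do not gives

$$(r_t,r')\in\mathcal F(c)\iff r'\in\mathcal F(c').\tag{A.4}$$

Next, the real and residual fleets have the same mean output under corresponding schedules. This holds because past commands are independent of the states and

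$$\min\{x_i,b+a\}-\min\{x_i,b\}=\min\{(x_i-b)^+,a\}.$$

We now show by induction that, at the start of each interval, the remaining request lies in $\mathcal F(c)$ and the residual fleet can meet $c^\uparrow$ in the mean, where $c$ is the current contract. This holds initially by assumption.

Suppose that it holds at interval $t$. Then $r_t\le c_1$, and $(r_t,c'^\uparrow)\in\mathcal F(c)$ by (A.4). Apply (c)⇒(b) and Lemma III.1 to the residual fleet. They show that step 2 is possible, so step 3 meets $r_t$ in the mean. Condition the unused parts of the drawn schedules on the new cumulative commands. This gives mixtures with which the next residual fleet meets $c'^\uparrow$ in the mean. Finally, the rest of the request lies in $\mathcal F(c')$ by (A.4). ∎

### D. Proof of Lemma III.4

Let $h\doteq\varepsilon c_1/(2T)$, and apply the ramp policy to $\hat r_t\doteq h(\lceil r_t/h\rceil+1)$. This is causal, and $r_t+h\le\hat r_t\le r_t+2h$. If $r\in(1-\varepsilon)\mathcal F(c)$, then for non-empty $A$

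$$\hat r(A)\le(1-\varepsilon)C_{|A|}+\varepsilon c_1\le C_{|A|},$$

so $\hat r\in\mathcal F(c)$. Its entries are positive multiples of $h$ not exceeding $c_1$, so at most $(2T/\varepsilon)^T$ vectors $\hat r$ occur.

For each such vector and each $t$, the device outputs are independent, lie in $[0,\bar p_i]$, and have total mean at least $\hat r_t$. Their sum is below $\hat r_t-h$ with probability at most $\exp(-2h^2/\sigma^2)$. A union bound completes the proof. ∎

### E. Proof of Lemma III.6

If $s_0=0$, take $w=0$. Otherwise scale so that $s_0=1$, put $s_K=0$, and define

$$P(z)\doteq\sum_{k=0}^{K-1}s_kz^k,\qquad P^*(z)\doteq\sum_{k=0}^{K-1}s_{K-1-k}z^k,\qquad F(z)\doteq\sum_{k=1}^K(s_{k-1}-s_k)z^k .$$

The coefficients of $F$ are non-negative and sum to one, and $(1-z)P=1-F$. For $|z|<1$ we have $|F(z)|\le|z|<1$, so $P$ has no zero in the open unit disc. (This is the Eneström–Kakeya argument.) Let

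$$W(z)\doteq\frac{P^*(z)}{P(z)}=\sum_{j\ge0}w_jz^j .$$

Comparing coefficients in $WP=P^*$ gives (4).

*Signs.* We have $W=(1-z)P^*\sum_{m\ge0}F^m$. The coefficients of $P^*$ are non-negative and non-decreasing up to degree $K-1$. Hence those of $(1-z)P^*$ are non-negative up to that degree, and so $w_0,\dots,w_{K-1}\ge0$.

*Modulus.* Factorise $P(z)=\prod_{j=1}^{K-1}(1-\beta_jz)$, allowing $\beta_j=0$. All $|\beta_j|\le1$, and the multiset of the $\beta_j$ is closed under conjugation. Therefore $P^*(z)=z^{K-1}P(1/z)=\prod_j(z-\bar\beta_j)$. Since

$$|1-\beta z|^2-|z-\bar\beta|^2=(1-|z|^2)(1-|\beta|^2)\ge0,$$

we obtain $|W|\le1$ in the disc.

*Sum.* Landau's theorem [9] states that $|w_0+\dots+w_{K-1}|\le L_K$ for any analytic function bounded by one in the disc. We recall his argument. Put $\Gamma(z)\doteq\sum_{k<K}\gamma_kz^k$. By (3), the sum is the coefficient of $z^{K-1}$ in $W\Gamma^2$. Cauchy's formula on $|z|=R<1$ and Parseval's identity bound it by $R^{1-K}\sum_{k<K}\gamma_k^2R^{2k}$, which tends to $L_K$ as $R\to1$. ∎

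### F. Proof of Theorem III.7

(i) For each device, apply Lemma III.6 with $K=T$ and $s_k=g_i(k+1)-g_i(k)$. With probability $w_j/L_T$, switch the device on at time $j$ and leave it on. With the remaining probability, leave it idle. By (4), its mean output in interval $m+1$ is $\bar p_is_{T-1-m}/L_T$. Summing over devices gives $\bar c^\uparrow/L_T\in\mathcal B$. Theorem III.3 then yields $\mathcal F(\bar c)\subseteq L_T\mathcal B$.

(ii) Put $\lambda_{k+1}=\gamma_k$ for $0\le k<K$, and set all later entries to zero. Each $g_i$ is linear between integers, so the maximum in (A.3) is attained at an integer $a=m$. For $m\ge1$, the integral in (2) is at most $\sum_{k<m}\gamma_k\gamma_{m-1-k}=1$, with equality at $m=1$. Thus

$$M_i(\lambda)=1,\qquad\lambda\cdot\bar c=L_K\sum_i\bar p_i .\tag{A.5}$$

Condition (d) of Theorem III.3 therefore fails for $\bar c/\alpha$ whenever $\alpha<L_K$.

(iii) Let $K\doteq\lfloor\Delta\rfloor$. The lower bound follows from (ii) with $\ell_i=1$. For the upper bound, note that $\lambda\cdot\bar c=\sum_i\bar p_i\,\mathbb E\int_0^{x_i}\lambda(\tau)\,d\tau$. By condition (d), it suffices to prove for each device, dropping its index, that

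$$\mathbb E\int_0^x\lambda(\tau)\,d\tau\le(L_K+1)M(\lambda).\tag{A.6}$$

The integral in (2) is at most $M(\lambda)$ for $a>T$ as well, because $\lambda$ vanishes beyond $T$ and $S$ is non-increasing. For $0\le k<K$ define

$$\Lambda_k\doteq\int_{k\ell}^{(k+1)\ell}\lambda(\tau)\,d\tau,\qquad s_k\doteq\Pr\big(x\ge(k+1)\ell\big).$$

Then $s_0=1$, and $S\ge s_k$ on $[k\ell,(k+1)\ell)$. Taking $a=(m+1)\ell$ gives

$$\sum_{k=0}^m\Lambda_ks_{m-k}\le M(\lambda),\qquad 0\le m<K.\tag{A.7}$$

Using (4) to expand each $s_k$, and then (A.7), we obtain

$$\mathbb E\int_0^{\ell\lfloor x/\ell\rfloor}\lambda(\tau)\,d\tau=\sum_{k=0}^{K-1}\Lambda_ks_k=\sum_{j=0}^{K-1}w_j\sum_{k=0}^{K-1-j}\Lambda_ks_{K-1-j-k}\le L_KM(\lambda).$$

The rest of the integral in (A.6) is over a range shorter than $\ell$. As $\lambda$ is non-increasing, it is at most $\Lambda_0$, and $\Lambda_0\le M(\lambda)$ by (A.7) with $m=0$. ∎

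### G. Proof of Corollary III.8

Fix $0<\varepsilon<1$. Each $c^x_k$ is a sum of independent variables in $[0,\bar p_i]$. With probability tending to one, $|c^x_k-\bar c_k|\le\varepsilon\bar c_1/T$ for all $k$, and then

$$(1-\varepsilon)\mathcal F(\bar c)\subseteq\mathcal F(c^x)\subseteq(1+\varepsilon)\mathcal F(\bar c).\tag{A.8}$$

For (i), choose $\varepsilon$ with $(1+\varepsilon)/\alpha\le(1-\varepsilon)/\rho_0$. Since $\mathcal B$ is closed, the contract $\bar c/\rho_0$ satisfies condition (b) of Theorem III.3. Apply Lemma III.4 to it and use (A.8).

For (ii), choose $\varepsilon$ with $\beta\doteq(1-\varepsilon)L_T/\alpha>1$, and let $r\doteq(1-\varepsilon)\bar c^\uparrow$. By (A.8), $r\in\mathcal F(c^x)$ with probability tending to one. Take $\mu=(\gamma_{T-1},\dots,\gamma_0)/\sum_{k<T}\gamma_k$. Here $\bar c_1=\sum_i\bar p_i$, so Lemma III.2 and (A.5) give

$$\mu\cdot r/\alpha-V(\mu)\ge(\beta-1)\bar c_1/T .$$

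By Lemma III.1(ii), every blind policy meets $r/\alpha$ with probability at most $3T^2\sigma^2/\big((\beta-1)^2\bar c_1^2\big)$, which tends to zero. ∎

### H. Proof of Theorem III.9

Normalise $\sum_i\bar p_i=1$ and write $g$ for the common $g_i$. Let $\kappa=1$ under the hazard-rate condition, and $\kappa=2$ otherwise.

*Step 1: a convex comparison function.* Define $\Phi$ on $[0,\infty)$ by $\Phi(g(a))\doteq g(a+1)$, and by $\Phi(e)\doteq e$ for $e\ge\sup g$. Since $g$ is concave and non-decreasing, $\Phi$ is well defined and non-decreasing, and $\varphi(e)\doteq\Phi(e)-e$ is non-negative and non-increasing. We claim that there is a convex non-decreasing $\Psi$ with

$$\Phi(e)\le\Psi(e)\le\kappa\,\Phi(e/\kappa).\tag{A.9}$$

Under the hazard-rate condition, $\Phi$ is continuous, has the non-decreasing slopes $s_{k+1}/s_k\le1$ on the non-degenerate intervals $[g(k),g(k+1)]$, and has slope $1$ beyond them. We may then take $\Psi=\Phi$.

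Otherwise, let $\Psi$ be the greatest convex minorant of $2\Phi(e/2)=e+2\varphi(e/2)$. The constant $2\Phi(0)$ is a minorant with equality at zero. Hence $\Psi$ is non-decreasing and $\Psi(0)\ge\Phi(0)$. For $e_0>0$, the affine function $e+\varphi(e_0)(2-e/e_0)$ is also a minorant. Indeed, its second term is at most $2\varphi(e_0)\le2\varphi(e/2)$ for $e\le2e_0$, and is non-positive thereafter. It equals $\Phi(e_0)$ at $e_0$, which proves (A.9).

*Step 2: a threshold plan.* By Lemma III.1, and since all the $Q_i$ coincide, there is one finitely supported random schedule $a$ with

$$q_t\doteq\mathbb E\big[g(a_t)-g(a_{t-1})\big]\ge b_t .$$

Let $o_t(y)$, $y\in[0,1]$, be the non-increasing rearrangement of the random variable $g(a_t)$. Since $g(a_{t-1})\le g(a_t)\le\Phi(g(a_{t-1}))$, we have $o_{t-1}\le o_t\le\Phi(o_{t-1})$ almost everywhere.

Consider a plan that switches on, in interval $t$, all devices with labels below a threshold $\theta_t$. Let $n_t(y)$ count the intervals $j\le t$ with $y<\theta_j$, and put $e_t(y)\doteq\kappa\,g(n_t(y))$. We choose the thresholds inductively so that

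$$\int_0^ye_t\ge\int_0^yo_t\quad\text{for all }y\in[0,1],\text{ with equality at }y=1.\tag{A.10}$$

This is trivial for $t=0$. Assume it for $t-1$. By convexity,

$$\Psi(e_{t-1})-\Psi(o_{t-1})\ge\Psi'_+(o_{t-1})\,(e_{t-1}-o_{t-1}),$$

where $\Psi'_+$ is the right derivative. The factor $\Psi'_+(o_{t-1}(y))$ is a non-negative, non-increasing step function of $y$. Summation by parts and (A.9) therefore give, for every $y$,

$$\int_0^y\kappa\,\Phi(e_{t-1}/\kappa)\ge\int_0^y\Psi(e_{t-1})\ge\int_0^y\Psi(o_{t-1})\ge\int_0^yo_t .\tag{A.11}$$

Now $e_t=\kappa\Phi(e_{t-1}/\kappa)$ below $\theta_t$, and $e_t=e_{t-1}$ above it. The choice $\theta_t=0$ gives $\int_0^1e_t\le\int_0^1o_t$, while $\theta_t=1$ gives the reverse inequality by (A.11). By continuity, some $\theta_t$ gives equality. For $y\le\theta_t$, (A.10) is then (A.11). For $y>\theta_t$, it follows from the equality of totals and

$$\int_y^1e_t=\int_y^1e_{t-1}\le\int_y^1o_{t-1}\le\int_y^1o_t .$$

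This completes the induction. The equalities in (A.10) show that the plan has mean output $q_t/\kappa\ge b_t/\kappa$ in interval $t$.

*Step 3: comparison with the list.* The thresholds are deterministic, so the device outputs under the plan are independent. With probability at least $1-T\exp(-2d^2/\sigma^2)$, the plan delivers at least $(b_t/\kappa-d)^+\ge r_t$ in every interval.

On this event, the list policy uses only labels below $\theta_t$ in interval $t$. To see this, suppose that it has done so in all earlier intervals. Every device then holds at least as much energy as under the plan. The non-empty devices with labels below $\theta_t$ thus have total rating at least $r_t$, and the list stops among them. Their times-to-go are integers, so they last the whole interval and $r_t$ is met.

*Step 4: sharpness.* This is the usual worst case for list scheduling [14]. Let $T\ge3$, $x_i=T-1$ for all $i$, and $u\doteq(T-2)/(T-1)$. Then $b\doteq(u,\dots,u,1)\in\mathcal B$. Given $b/\alpha$ with $\alpha\ge1$, the list runs the same devices for $T-1$ intervals and empties a total rating of at least $u/\alpha$. It fails in the last interval unless $\alpha\ge1+u=2-1/(T-1)$, however small the devices are. ∎
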